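\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ue}{\underline{\eta}}
\allowdisplaybreaks

\title{Tight bounds on constraint sampling for\\ stochastic directional decomposition methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many constraint values the stochastic directional decomposition method of Shi and Wang must sample to reach an $\epsilon$-KKT point under the strong Mangasarian--Fromovitz condition. The known bounds are $\tilde O(\epsilon^{-6})$ with mini-batches and $\tilde O(\epsilon^{-5})$ with recursive momentum. For fixed, sufficiently small stepsize and damping parameters and exact derivatives, we prove that the worst-case number is $\Theta(\epsilon^{-4}+\alpha^2\epsilon^{-6})$, where $\alpha\in[0,1]$ is the momentum parameter and $\alpha=1$ means mini-batches. Thus the exponent $6$ cannot be improved, while $5$ can be improved to $4$ and no further. The upper bound also holds with sampled derivatives. The lower bound uses nine variables and two affine constraints, and holds for every adaptive choice of batch sizes and all stepsizes bounded away from zero. Smaller stepsizes do not remove the obstruction for mini-batches of a fixed size $B$. On a second example with unbiased additive noise, predictable stepsizes below a small $\eta$ make the iterates climb the objective, with KKT residual $\Omega(B^{-1/4})$, for $e^{\Omega(1/\eta)}$ iterations with high probability. The lower bounds concern this SQP-type iteration with fixed damping, not arbitrary algorithms.
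\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{p}
\min_{x\in\R^d}\ f(x)=\E_\xi[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=\E_\zeta[C(x;\zeta)]=0,\quad x\ge0,
\end{equation}
where $f:\R^d\to\R$ and $c:\R^d\to\R^m$ are smooth and may be nonconvex. Expectation constraints occur, for instance, when a learned model must meet fairness or physical requirements that can only be checked on data. Inequalities enter \eqref{p} through slack variables.

The main approaches to such problems are proximal point methods, penalty methods and sequential quadratic programming (SQP). The stochastic directional decomposition method of Shi and Wang \cite{SW} is of the last type. It finds an $\epsilon$-KKT point with $\tilde O(\epsilon^{-4})$ derivative samples and $\tilde O(\epsilon^{-6})$ constraint value samples. With recursive momentum and sample-wise smoothness, the bounds become $\tilde O(\epsilon^{-3})$ and $\tilde O(\epsilon^{-5})$. Values dominate the cost because they are estimated to accuracy $\epsilon^2$, although feasibility is required only to accuracy $\epsilon$. This paper determines how much of that cost the method really needs.

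\subsection{Related work}

\subsubsection*{Upper bounds}
For equality constraints, an SQP method with sampled constraints is analyzed in \cite{SZZ}, and the penalty method in \cite{AW} uses $\tilde O(\epsilon^{-5})$ samples. Cui, Shi, Wang and Xiao \cite{CSWX} trace the high cost of values to the nonsmooth merit function $f+\rho\|c\|$. Using Fletcher's augmented Lagrangian instead, they obtain $O(\epsilon^{-3})$ for a decomposition method. Their result assumes equality constraints only, uniformly independent constraint gradients, mean-square smoothness and Lipschitz Hessians. It suggests that the exponents in \cite{SW} might be artifacts of the proof.

For inequality constraints, Curtis, Guo and Robinson \cite{CGR} give a penalty method with complexity $\tilde O(\epsilon^{-6})$. Their review of December 2026 lists no bound below $\epsilon^{-5}$ for this case, under any of the usual criteria. The exponents $6$ and $5$ also appear in upper bounds for stochastic prox-linear methods \cite{TPN,ZX}. SQP with inequalities and bounded noise is studied in \cite{OB}.

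\subsubsection*{Lower bounds}
Without constraints and in high dimension, $\epsilon^{-4}$ stochastic gradients are necessary under bounded variance, and $\epsilon^{-3}$ under mean-square smoothness \cite{ACD}. Hamaguchi, Marumo and Takeda \cite{HMT} show that constraints prevent deterministic first-order methods from exploiting higher smoothness. These results do not address noisy constraint values. Our lower bounds are in the tradition of Cartis, Gould and Toint \cite{CGT}, who show that the complexity bound of a given method is attained. We do not know of earlier examples of this kind for the exponents in \cite{SW}.

\subsection{Challenges}

The underlying sensitivity is visible in the problem
\[
\min\ p+q\qquad\text{s.t.}\qquad \kappa w-p+q=0,\quad p,q\ge0 .
\]
It satisfies the Mangasarian--Fromovitz constraint qualification (MFCQ) uniformly as $\kappa\to0$. At the origin, an error $e$ with $|e|\le\kappa^2$ in the constraint value changes the SQP step by $|e|/\kappa$. Square-root sensitivity under MFCQ is classical \cite{BS}. In particular, the Lipschitz constant in \cite[Lemma~14]{SW} cannot depend only on the constants in the assumptions, and we do not use that lemma.

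Sensitivity of a single step does not give a complexity bound. A noisy iterate may be an $\epsilon$-KKT point by chance. The method may also do most of its work with small batches and use a large one only at the end. Finally, small stepsizes average the perturbations, and a rest point of the averaged iteration can be an acceptable answer. We therefore need problems on which noise blocks progress repeatedly, without leading the iterates to an approximate KKT point.

\subsection{Contributions}

We first show that the method is governed by the total variation of the error in the constraint values. Momentum makes the increments of this error much smaller than the error itself. For sufficiently small fixed stepsize and damping parameters, this gives the bound $O(\epsilon^{-4}+\alpha^2\epsilon^{-6})$ (Theorem~\ref{thm:upper}). With $\alpha=O(\epsilon)$, it improves the value complexity in \cite{SW} to $\tilde O(\epsilon^{-4})$, with or without sample-wise smoothness, at the same derivative cost.

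Our main result is the matching lower bound (Theorem~\ref{thm:lower}). The hard problem has a gentle slope with $\Omega(\epsilon^{-2})$ gates. Noise in the values shakes an auxiliary variable, and the shaking closes the gates. To pass a gate, the estimate of $c$ must fall into a prescribed disc of radius $O(\epsilon^2)$. In two dimensions the probability of this event grows at most linearly with the batch size, so no allocation of samples helps. The stepsizes need only be bounded away from zero. The Jacobian estimates may be exact, or accurate to a small multiple of $\epsilon$.

We then treat small stepsizes with mini-batches of a fixed size $B$ (Theorem~\ref{thm:engine}). We construct a problem on which unbiased noise produces a persistent uphill drift, much as in a Brownian motor \cite{Rei}. The residual stays above a constant times $B^{-1/4}$, the square root of the noise level. This is the order of the error floor in \cite[Theorem~5]{SW}. Consequently, for fixed damping, no constant stepsize and batch size improve the exponent $6$, however they depend on $\epsilon$.

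Table~\ref{tab} includes the equality-constrained case as a benchmark. It shows that the inequalities are responsible for both lower bounds.

\begin{table}[htbp]
\centering
\caption{Constraint value samples for constant success probability.}\label{tab}
\begin{tabular}{llll}
\toprule
Constraints & Mini-batch ($\alpha=1$) & Momentum ($\alpha=\Theta(\epsilon)$) & Ref.\\
\midrule
$c(x)=0$ & $O(\epsilon^{-4})$ & $O(\epsilon^{-3})$ & Thm.~\ref{thm:eq}, cf.\ \cite{CSWX}\\
$c(x)=0,\ x\ge0$ & $\tilde O(\epsilon^{-6})$ & $\tilde O(\epsilon^{-5})$ & \cite{SW}\\
$c(x)=0,\ x\ge0$ & $\Theta(\epsilon^{-6})$ & $\Theta(\epsilon^{-4})$ & Cor.~\ref{cor:tight}\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.85\linewidth}{\footnotesize The first and last rows refer to Algorithm~\ref{alg} with exact derivatives and fixed, sufficiently small stepsize and damping parameters.}
\end{table}

\subsection{Outline}
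Section~\ref{sec:pre} states the assumptions and the method. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs the two hard problems. Section~\ref{sec:con} concludes. Three probabilistic lemmas are collected in the appendix.

\section{Preliminaries and assumptions}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1$ for a vector of ones. The matrix $\nabla c(x)\in\R^{d\times m}$ has columns $\nabla c_i(x)$. Maxima of vectors are taken entrywise, and $v_\pm=\max\{\pm v,0\}$. We abbreviate $f(x_k)$ to $f_k$, and similarly for other functions. Let $X=\R^d_{\ge0}$, $L\ge1$ and $\nu\in(0,1]$.

\begin{definition}
A point $x\in X$ is an $\epsilon$-KKT point if some $\lambda\in\R^m$ and $\mu\ge0$ satisfy
\[
\max\{\|\nabla f(x)+\nabla c(x)\lambda-\mu\|,\ \|c(x)\|,\ \mu^\top x\}\le\epsilon .
\]
The infimum of all such $\epsilon$ is denoted by $\res(x)$.
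\end{definition}

\begin{assumption}\label{a1}
On $X$, the function $f$ is level bounded, and $\nabla f$ and $\nabla c$ are bounded by $L$ and $L$-Lipschitz. The initial point $x_0\in X$ satisfies $f_0-\inf_Xf\le L$ and $\|c_0\|\le L$.
\end{assumption}

\begin{assumption}[Strong MFCQ \cite{SW}]\label{a2}
At every $x\in X$: {\rm(i)} $\|\nabla c(x)v\|\ge\nu\|v\|$ for all $v$; {\rm(ii)} some unit vector $z$ satisfies $\nabla c(x)^\top z=0$ and $z_j\ge\nu$ whenever $x_j=0$.
\end{assumption}

\begin{assumption}\label{a3}
The samples $\nabla F$, $C$ and $\nabla C$ are unbiased. Almost surely, their errors have norm at most $L$ throughout $X$.
\end{assumption}

\begin{assumption}[Sample-wise smoothness]\label{a4}
Almost surely, $\nabla F(\cdot;\xi)$ and $\nabla C(\cdot;\zeta)$ are $L$-Lipschitz on $X$.
\end{assumption}

These are the assumptions of \cite{SW}, stated on $X$ with a common constant, except that we bound $\|c\|$ only at $x_0$. Assumption~\ref{a2} at $x=0$ gives $m<d\le\nu^{-2}$. Assumption~\ref{a3} implies that $C(\cdot;\zeta)-c$ is $L$-Lipschitz.

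Fix $\alpha\in[0,1]$. The estimate $\tilde c_0$ is the mean of $B_0$ samples at $x_0$. For $k\ge1$, a fresh batch $\mathcal B_k$ of $B_k\ge1$ independent samples gives the recursive momentum estimate \cite{CO}
\begin{equation}\label{est}
\tilde c_k=\frac1{B_k}\sum_{\zeta\in\mathcal B_k}\big[C(x_k;\zeta)+(1-\alpha)\big(\tilde c_{k-1}-C(x_{k-1};\zeta)\big)\big].
\end{equation}
The case $\alpha=1$ is the mini-batch estimate. For a damping parameter $\vartheta\in(0,1]$, the search direction is
\begin{equation}\label{qp}
s_k=\arg\min_s\Big\{\tilde\nabla f_k^\top s+\tfrac12\|s\|^2:\ \tilde\nabla c_k^\top s=-\vartheta\tilde c_k,\ x_k+s\ge0\Big\}.
\end{equation}
When $\tilde\nabla c_k$ has full rank, this is the direction of \cite[Algorithm~3]{SW}: the two subproblems have the same feasible set, on which their objectives differ by a constant.

\begin{algorithm}[htbp]
\caption{Stochastic directional decomposition \cite{SW}, with general stepsizes}\label{alg}
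\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE Form $\tilde\nabla f_k$ and $\tilde\nabla c_k$, and choose $B_k$.
\STATE Draw $\mathcal B_k$ and form $\tilde c_k$.
\STATE Compute $s_k$ from \eqref{qp}, with $s_k=0$ if \eqref{qp} is infeasible.
\STATE Choose $\eta_k\in(0,1]$ and set $x_{k+1}=x_k+\eta_ks_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The stepsize rule of \cite{SW}, with $\tau\in(0,\frac12)$ and $\rho_{-1}>0$, is
\begin{equation}\label{rule}
\rho_k=\max\Big\{\rho_{k-1},\ \frac{\tilde\nabla f_k^\top s_k+\frac12\|s_k\|^2}{\vartheta\|\tilde c_k\|}\Big\},\qquad \eta_k=\frac{\tau}{L+(L+1)\rho_k},
\end{equation}
where $\rho_k=\rho_{k-1}$ if $\tilde c_k=0$.

Let $\F_k$ contain everything that precedes the drawing of $\mathcal B_k$, and write $\E_k=\E[\,\cdot\mid\F_k]$. The batch size $B_k$ may depend on the whole past. The stepsize $\eta_k$ may also depend on $\mathcal B_k$; we call it \emph{predictable} if it is $\F_k$-measurable. Finally, set
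\[
e_k=\tilde c_k-c_k,\quad e^f_k=\tilde\nabla f_k-\nabla f_k,\quad e^J_k=\tilde\nabla c_k-\nabla c_k,\quad D_k=\|x_k-x_{k-1}\| .
\]
With $W(x;\zeta)=C(x;\zeta)-c(x)$, equation \eqref{est} becomes
\begin{equation}\label{err}
e_k=(1-\alpha)e_{k-1}+n_k,\qquad n_k=\frac1{B_k}\sum_{\zeta\in\mathcal B_k}\big[W(x_k;\zeta)-(1-\alpha)W(x_{k-1};\zeta)\big].
\end{equation}

\section{Upper bounds on constraint sampling}\label{sec:upper}

In this section, $O(\cdot)$ hides constants depending on $L,\nu,m,\vartheta$ and the stepsize parameters. Given $K,\Gamma\ge1$, we consider three batch rules, each rounded up to a positive integer:
\begin{align}
&\alpha=1,&&B_0=\Gamma K,&&B_k=\Gamma K;\label{b1}\\
&\alpha=K^{-1/2},&&B_0=\Gamma K,&&B_k=\Gamma K^{3/2}(\alpha+D_k)^2;\label{b2}\\
&\alpha\in[0,1],&&B_0=\Gamma K^2,&&B_k=\Gamma K^2(\alpha+D_k)^2.\label{b3}
\end{align}
If $\sum_{k\le K}D_k^2=O(1)$, they use $O(\Gamma K^2)$, $O(\Gamma K^{3/2})$ and $O(\Gamma(K^2+\alpha^2K^3))$ samples, respectively, up to iteration $K$.

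\begin{lemma}\label{lem:est}
Let Assumption~\ref{a3} hold and $\beta\in(0,1)$. Under each rule, with probability at least $1-\beta$,
\[
\sum_{k\le K}\|e_k\|^2=O\big(\Gamma^{-1}\log(2/\beta)\big).
\]
Under \eqref{b3}, the same bound holds for $\big(\sum_{k<K}\|e_{k+1}-e_k\|\big)^2$. If $d\le\nu^{-2}$, the first bound also holds for derivative estimates formed as in \eqref{est}, with rule \eqref{b1} or, under Assumption~\ref{a4}, rule \eqref{b2}.
\end{lemma}

\begin{proof}
The summands in \eqref{err} are centered and bounded by $L(\alpha+D_k)$, and by $L$ if $\alpha=1$. By Hoeffding's lemma, each entry of $n_k$ is conditionally sub-Gaussian. Its variance proxy under the three rules is $L^2/\Gamma$ times $K^{-1}$, $K^{-3/2}$ and $K^{-2}$, respectively.

Put $n_0=e_0$, so that $e_k=\sum_{j\le k}(1-\alpha)^{k-j}n_j$. Variance proxies add along a martingale. Hence each entry of $e_k$ has proxy at most $2L^2/(\Gamma K)$ in all three cases. Under \eqref{b3}, each entry of $e_{k+1}-e_k=n_{k+1}-\alpha e_k$ has proxy at most $2L^2/(\Gamma K^2)$, because $\alpha^2\sum_{j\le k}(1-\alpha)^{2j}\le1$. Lemma~\ref{lem:sg} and the Cauchy--Schwarz inequality give both bounds.

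The argument for derivatives is the same. Under Assumption~\ref{a4}, their sampling errors are $2L$-Lipschitz.
\end{proof}

\subsection{Equality-constrained case}

We begin with the benchmark. Its proof uses Fletcher's augmented Lagrangian, as in \cite{CSWX}. We include it so that the comparison concerns the same iteration and the same smoothness class.

\begin{theorem}[{\bf Sample complexity without inequalities}]\label{thm:eq}
Remove the sign constraints from \eqref{p} and \eqref{qp}, and take $\mu=0$ in the KKT conditions. Let Assumptions~\ref{a1}, \ref{a2}{\rm(i)} and \ref{a3} hold with $X=\R^d$. Use exact derivatives and a sufficiently small constant stepsize $\eta$. For $\epsilon,\beta\in(0,1)$, Algorithm~\ref{alg} generates an $\epsilon$-KKT point with probability at least $1-\beta$, using $O(\epsilon^{-4}\log(2/\beta))$ value samples under \eqref{b1} and $O(\epsilon^{-3}\log(2/\beta))$ under \eqref{b2}, for suitable $K$ and $\Gamma$.
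\end{theorem}

\begin{proof}
Choose $\Gamma=O(\log(2/\beta))$ so that $\sum_{k\le K}\|e_k\|^2\le1$ with probability at least $1-\beta$, and work on this event. The map $\hat\lambda=-(\nabla c^\top\nabla c)^{-1}\nabla c^\top\nabla f$ is bounded and Lipschitz. With $r_k=\nabla f_k+\nabla c_k\hat\lambda_k$, we have
\begin{gather*}
r_k^\top s_k=-\|r_k\|^2,\qquad \|s_k\|\le\|r_k\|+\nu^{-1}(\|c_k\|+\|e_k\|),\\
c_{k+1}=(1-\eta\vartheta)c_k-\eta\vartheta e_k+O(\eta^2\|s_k\|^2).
\end{gather*}
Here and in the next two displays, constants do not depend on $\eta$. For small $\eta$, induction gives $\|c_k\|\le2L$. Thus
\[
\|c_{k+1}\|^2\le(1-\eta\vartheta)\|c_k\|^2+\eta\vartheta\|e_k\|^2+O(\eta^2\|s_k\|^2).
\]
For $\mathcal L_k=f_k+\hat\lambda_k^\top c_k$, small $\eta$ and a constant $M$, we also have
\[
\mathcal L_{k+1}-\mathcal L_k\le-\eta\|r_k\|^2+O(\eta\|s_k\|\|c_k\|+\eta^2\|s_k\|^2)\le-\tfrac\eta2\|r_k\|^2+M\eta(\|c_k\|^2+\|e_k\|^2).
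\]
Hence, for small $\eta$, the quantity $\mathcal L_k+(M+1)\vartheta^{-1}\|c_k\|^2$ decreases by at least $\frac\eta4(\|r_k\|^2+\|c_k\|^2)-O(\|e_k\|^2)$ in iteration $k$. It is bounded below, so $\sum_{k<K}(\|r_k\|^2+\|c_k\|^2+\|s_k\|^2)=O(1)$. Take $K$ to be a large multiple of $\epsilon^{-2}$.
\end{proof}

\subsection{General constrained case}

We say that $J\in\R^{d\times m}$ is \emph{$\gamma$-regular at $x$} if the set $\{J^\top s:\|s\|\le1,\ x+s\ge0\}$ contains the ball of radius $2\gamma$ about the origin. This set is compact and convex. It therefore suffices to find, for every unit vector $v$, an admissible $s$ with $v^\top J^\top s\ge2\gamma$.

\begin{lemma}\label{lem:reg}
Let Assumptions~\ref{a1} and \ref{a2} hold, and put $\gamma_0=\nu^5/(64L)$. If $x\in X$ and $\|J-\nabla c(x)\|\le\gamma_0$, then $J$ is $\gamma_0$-regular at $x$.
\end{lemma}

\begin{proof}
As in \cite[Lemma~5]{SW}, we round small coordinates. Let $\iota=\nu^3/(8L)$, and obtain $x'$ by setting to zero the entries of $x$ that are at most $\iota$. Since $\sqrt d\le1/\nu$, we have $\|J-\nabla c(x')\|\le\nu^2/4$. Let $z$ be given by Assumption~\ref{a2} at $x'$. For a unit vector $v$, set
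\[
s=\frac\iota2\Big(z+\nu\frac{\nabla c(x')v}{\|\nabla c(x')v\|}\Big).
\]
Then $\|s\|\le\iota$, and $s_j\ge0$ whenever $x_j\le\iota$. Hence $x+s\ge0$. Moreover, $v^\top J^\top s\ge\iota\nu^2/2-\iota\nu^2/4=2\gamma_0$.
\end{proof}

\begin{lemma}\label{lem:qp}
Suppose that $\tilde\nabla c_k$ is $\gamma$-regular at $x_k$, $\|\tilde\nabla f_k\|\le2L$ and $\vartheta\|\tilde c_k\|\le\gamma$. Then \eqref{qp} is feasible, and its solution and any multiplier $\lambda_k$ of its equality constraint satisfy
\[
\|s_k\|\le5L,\qquad \|\lambda_k\|\le\Lambda:=5L^2/\gamma,\qquad \tilde\nabla f_k^\top s_k+\|s_k\|^2\le\Lambda\vartheta\|\tilde c_k\| .
\]
In particular, the quotient in \eqref{rule} is at most $\Lambda$.
\end{lemma}

\begin{proof}
The feasible set contains a point of norm at most $1$, and $s_k$ is the projection of $-\tilde\nabla f_k$ onto it. Thus $\|s_k\|\le1+4L$. Let $Q$ be the objective in \eqref{qp}. Strong convexity of the Lagrangian gives
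\[
Q(s_k)+\tfrac12\|s-s_k\|^2\le Q(s)+\lambda_k^\top(\tilde\nabla c_k^\top s+\vartheta\tilde c_k)\qquad\text{whenever }x_k+s\ge0 .
\]
If $\lambda_k\ne0$, choose such an $s$ with $\|s\|\le1$ and $\tilde\nabla c_k^\top s+\vartheta\tilde c_k=-\gamma\lambda_k/\|\lambda_k\|$. Then $\gamma\|\lambda_k\|\le Q(s)-Q(s_k)\le2L+\frac12+2L^2$. The last inequality of the lemma follows by taking $s=0$.
\end{proof}

The next lemma places the \emph{estimated} constraint value in the merit function. Only the increments of $e_k$ then enter at first order.

\begin{lemma}\label{lem:tv}
Let Assumptions~\ref{a1} and \ref{a2} hold, $\vartheta\le\gamma_0/(4L)$ and $\bar\eta=\gamma_0/(50L^3)$. Let the stepsizes lie in a fixed interval $[\ue,\bar\eta]$ with $\ue>0$, or follow \eqref{rule} with $\tau\le\bar\eta$. Put $\mathcal E_k=\|e_k^f\|^2+\|e_k^J\|^2+\|e_{k+1}-e_k\|$. If
\begin{equation}\label{good}
\sum_{k<K}\mathcal E_k\le\gamma_0^2\qquad\text{and}\qquad\sum_{k<K}\|e_k\|^2\le1,
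\end{equation}
then $\sum_{k<K}\big(\|s_k\|^2+\res(x_k)^2\big)=O(1)$.
\end{lemma}

\begin{proof}
Suppose that $\vartheta\|\tilde c_k\|\le\gamma_0$. Lemmas~\ref{lem:reg} and \ref{lem:qp} apply with $\gamma=\gamma_0$. Taylor's formula and Young's inequality give
\begin{align}
\|\tilde c_{k+1}\|&\le(1-\eta_k\vartheta)\|\tilde c_k\|+L\eta_k^2\|s_k\|^2+\mathcal E_k,\label{dc}\\
f_{k+1}&\le f_k-\eta_k\|s_k\|^2+\eta_k\Lambda\vartheta\|\tilde c_k\|+L\eta_k^2\|s_k\|^2+\mathcal E_k.\label{df}
\end{align}
We have $\|\tilde c_0\|\le2L\le\gamma_0/(2\vartheta)$ and $L\eta_k\|s_k\|^2\le\gamma_0/2$. Induction in \eqref{dc} yields
\[
\|\tilde c_k\|\le\frac{\gamma_0}{2\vartheta}+\sum_{j<k}\mathcal E_j\le\frac{\gamma_0}\vartheta .
\]
Thus both inequalities hold for all $k<K$. Under \eqref{rule}, $\rho_k\le\max\{\rho_{-1},\Lambda\}$, so the stepsizes are bounded below in that case too.

Set $\Phi_k=f_k+2\Lambda\|\tilde c_k\|$. Since $3\Lambda L\bar\eta\le\frac12$, inequalities \eqref{dc} and \eqref{df} imply
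\[
\Phi_{k+1}\le\Phi_k-\tfrac12\eta_k\|s_k\|^2-\eta_k\Lambda\vartheta\|\tilde c_k\|+3\Lambda\mathcal E_k .
\]
Summing gives $\sum_{k<K}(\|s_k\|^2+\|\tilde c_k\|)=O(1)$.

The multiplier $\mu_k=s_k+\tilde\nabla f_k+\tilde\nabla c_k\lambda_k$ is nonnegative and bounded, and $\mu_k^\top x_k=-\mu_k^\top s_k$. Therefore
\[
\res(x_k)=O\big(\|s_k\|+\|\tilde c_k\|+\|e_k\|+\|e_k^f\|+\|e_k^J\|\big).
\]
Squaring and summing completes the proof.
\end{proof}

\begin{theorem}[{\bf Sample complexity with inequalities}]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, and choose $\vartheta$ and the stepsizes as in Lemma~\ref{lem:tv}. Let $\alpha\in[0,1]$ and $\epsilon,\beta\in(0,1)$. For suitable batch sizes, with probability at least $1-\beta$, Algorithm~\ref{alg} generates an $\epsilon$-KKT point within $O(\epsilon^{-2})$ iterations, using
\[
O\big((\epsilon^{-4}+\alpha^2\epsilon^{-6})\log(2/\beta)\big)
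\]
value samples and $O(\epsilon^{-4}\log(2/\beta))$ derivative samples. Under Assumption~\ref{a4}, $O(\epsilon^{-3}\log(2/\beta))$ derivative samples suffice.
\end{theorem}

\begin{proof}
Use \eqref{b3} for the values. For the derivatives use \eqref{b1}, or \eqref{b2} under Assumption~\ref{a4}, with their own momentum parameter. By Lemma~\ref{lem:est}, a choice $\Gamma=O(\log(2/\beta))$ makes \eqref{good} hold with probability at least $1-\beta$. Lemma~\ref{lem:tv} then gives $\sum_{k\le K}D_k^2=O(1)$ and $\min_{k<K}\res(x_k)^2=O(1/K)$. Take $K$ to be a large multiple of $\epsilon^{-2}$.
\end{proof}

\section{Lower bounds on constraint sampling}\label{sec:lower}

In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, except in the two corollaries. Both constructions have variables $x=(w,p,q)\in\R^n\times\R^2\times\R^2$, with $n\le5$, and constraints
\begin{equation}\label{temp}
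c(x)=h(w)-p+q=0,\qquad w\ge-R\mathbf 1,\quad p,q\ge0,\qquad\text{where }\|\nabla h\|\le\tfrac13 .
\end{equation}
A translation of $w$ puts \eqref{temp} in the form \eqref{p}. In the coordinates of \eqref{temp}, complementarity refers to the distances from the lower bounds.

Assumption~\ref{a2} holds with $\nu=\frac14$. Indeed, the singular values of $\nabla c$ are at least $\sqrt2$. For $v=\nabla h^\top\mathbf 1$, the vector $(\mathbf 1,\mathbf 1+v_+,\mathbf 1+v_-)$ lies in the kernel of $\nabla c^\top$, has entries at least $1$, and has norm at most $4$.

We call a problem \emph{standard} if it satisfies Assumptions~\ref{a1}--\ref{a4} with $\nu=\frac14$ and $L=L_0$. Here $L_0$ is an absolute constant, large enough for the constructions below. To make level sets bounded, we use the function $\omega$ defined by $\omega(0)=0$ and $\omega'(t)=\min\{t_+,1\}$.

\subsection{Adaptive batch sizes}

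Fix $\ue,\vartheta\in(0,1]$, $\alpha\in[0,1]$ and $0<\epsilon\le10^{-4}\ue^2$. Set
\[
r=\frac{20\epsilon}{\ue},\qquad\kappa=\frac{30r}{\ue},\qquad\sigma=\frac{\ue}{32},\qquad R=5L_0\epsilon^{-6}+1 .
\]
Then $r\le0.002$ and $\kappa\le0.06$. Fix a smooth function $\psi$ with $0\le\psi'\le1$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. Write $w=(t,u,y)\in\R\times\R^2\times\R^2$ and $\chi=\psi(\|(u,p,q)\|^2/r^2)$. Define $h(w)=\kappa(u+y)$ and
\begin{equation}\label{fA}
f=\mathbf 1^\top(p+q)+\sum_{i=1}^2\Big(\sqrt{1+u_i^2}+\omega(y_i-R)\Big)-2\epsilon t+\omega(t-\epsilon^{-1})+\chi r^2\Big(1-\cos\frac tr\Big).
\end{equation}
The initial point is $x_0=0$, and $F=f$. With $[x]_j$ denoting the $j$th entry of $x$, the sampling error of the constraint is
\begin{equation}\label{noise}
W(x;\zeta)=\frac\sigma{18}\sum_{j=1}^9\big(\zeta_j\cos[x]_j+\zeta_j'\sin[x]_j\big),
\end{equation}
where the $\zeta_j,\zeta_j'$ are independent and uniform on $[-1,1]^2$.

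This problem is standard. The last term of \eqref{fA} has the form $r^2G(x/r)$, where $G$ is a fixed nonnegative function with bounded first and second derivatives. The other terms have bounded Lipschitz gradients. Also, $f$ is level bounded, $f_0-\inf f\le3$, $c_0=0$, $\|W\|\le\sigma$, and the derivatives of $W$ are bounded.

The last term of \eqref{fA} creates the gates. Its gradient in $(u,p,q)$ is a multiple of $(u,p,q)$ by a factor in $[0,4]$. Hence
\begin{equation}\label{signs}
\partial_{p_i}f\ge1,\qquad\partial_{q_i}f\ge1,\qquad\frac{|u_i|}{\sqrt{1+u_i^2}}\le|\partial_{u_i}f|\le5|u_i| .
\end{equation}
We first show that the gates create no approximate KKT points.

\begin{lemma}\label{lem:nokkt}
No point with $t\le\epsilon^{-1}$ and $\|w\|\le R-1$ is an $\epsilon$-KKT point.
\end{lemma}

\begin{proof}
Suppose that $(\lambda,\mu)$ certifies such a point. By complementarity, the entries of $\mu$ belonging to $w$ are at most $\epsilon$. Stationarity in $y$ gives $\kappa|\lambda_i|\le2\epsilon$, so $|\lambda_i|\le\frac14$. By \eqref{signs}, the multipliers of $p_i$ and $q_i$ are at least $\frac12$, and therefore $p_i,q_i\le2\epsilon$. Stationarity in $u$ gives $|\partial_{u_i}f|\le4\epsilon$, so $|u_i|\le5\epsilon$.

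It follows that $\|(u,p,q)\|\le9\epsilon<r$ and $\chi=0$. The $t$-entry of the stationarity residual is then at most $-2\epsilon$, a contradiction.
\end{proof}

In the next three lemmas, we consider a run of at most $\epsilon^{-6}$ iterations in which
\begin{equation}\label{run}
\eta_k\in[\ue,1],\qquad\tilde\nabla f_k=\nabla f_k,\qquad\|e^J_k\|\le\epsilon/(40L_0^2).
\end{equation}

\begin{lemma}\label{lem:bounded}
In every iteration, \eqref{qp} is feasible, $\|\lambda_k\|\le20L_0^2$, and the quotient in \eqref{rule} is at most $20L_0^2$. All iterates and all points $x_k+s_k$ have norm at most $R-1$.
\end{lemma}

\begin{proof}
For a unit vector $v$, the step $s=(0,v_-,v_+)$ satisfies the bounds and $\nabla c^\top s=v$. Thus $\tilde\nabla c_k$ is $\frac14$-regular. By Lemma~\ref{lem:qp}, it suffices to prove $\vartheta\|\tilde c_k\|\le\frac14$, which also gives $\|s_k\|\le5L_0$.

The inequality holds for $k=0$. From \eqref{err}, $\|n_k\|\le2\sigma$ and $\alpha\|e_k\|\le2\sigma$. Hence $\|e_{k+1}-e_k\|\le4\sigma\le\eta_k/8$. Since $c$ is affine,
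\[
\tilde c_{k+1}=(1-\eta_k\vartheta)\tilde c_k-\eta_k(e_k^J)^\top s_k+e_{k+1}-e_k .
\]
By induction, $\vartheta\|\tilde c_{k+1}\|\le(1-\eta_k\vartheta)/4+\vartheta(\eta_k/8+\eta_k/8)=\frac14$.
\end{proof}

In particular, the bounds on $w$ are inactive in \eqref{qp}. Drop the iteration index and put $\varrho=e^J\lambda$, so that $\|\varrho\|\le\epsilon/2$. For $t\le\epsilon^{-1}$, the optimality conditions of \eqref{qp} read
\begin{equation}\label{steps}
\begin{gathered}
s_t=2\epsilon-\chi r\sin(t/r)-\varrho_t,\qquad s_u=-\nabla_uf-\kappa\lambda-\varrho_u,\qquad s_y=-\kappa\lambda-\varrho_y,\\
s_p=\max\{-p,\,-\nabla_pf+\lambda-\varrho_p\},\qquad s_q=\max\{-q,\,-\nabla_qf-\lambda-\varrho_q\}.
\end{gathered}
\end{equation}
Call a point \emph{quiet} if $t\le\epsilon^{-1}$ and $\|(u,p,q)\|<2r$. Call an index $k\ge1$ \emph{calm} if $x_{k-1}$, $x_k$ and $x_{k+1}$ are all quiet.

\begin{lemma}\label{lem:gates}
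A run that generates an $\epsilon$-KKT point has at least $\ue/(200\epsilon^2)$ calm indices.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:nokkt} and \ref{lem:bounded}, some iterate has $t>\epsilon^{-1}$. Consider the disjoint intervals
\[
I_j=2\pi rj+[\pi r/6,\,5\pi r/6],\qquad0\le j<\lfloor(2\pi r\epsilon)^{-1}\rfloor .
\]
They lie in $(0,\epsilon^{-1})$, and there are at least $\ue/(200\epsilon^2)$ of them. We show that each contains $t_k$ for a calm index $k$.

Let $k_2$ be the first index at which $t$ is to the right of $I_j$. Let $k_1-1$ be the last earlier index at which $t$ is to its left. The interval has length greater than $2r$, and $|s_t|\le r+3\epsilon<\frac32r$. Hence $t_k\in I_j$ for $k_1\le k<k_2$, and $t_{k_2}-t_{k_1}>r/2\ge10\epsilon$.

On $I_j$ we have $\sin(t/r)\ge\frac12$. A step from a quiet point increases $t$ by at most $3\epsilon$. At any other point $\chi=1$, and the step decreases $t$ by at least $\ue(r/2-3\epsilon)\ge7\epsilon$. If no three consecutive points among $x_{k_1},\dots,x_{k_2-1}$ were quiet, the total increase would be at most $6\epsilon$. This is a contradiction.
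\end{proof}

\begin{lemma}\label{lem:calm}
For every iteration $k\ge1$ that is carried out,
\[
\mathbb P(k\text{ is calm}\mid\F_k)=O\Big(\frac{\epsilon^4B_k}{\vartheta^2\ue^{12}(\alpha^2+\epsilon^2)}\Big).
\]
\end{lemma}

\begin{proof}
Consider first any step between two quiet points. By \eqref{signs} and \eqref{steps},
\[
\kappa\|\lambda\|\le\|s_u\|+\|\nabla_uf\|+\epsilon\le4r/\ue+10r+\epsilon\le\kappa/2 .
\]
Since $p_i,q_i<2r$, equation \eqref{steps} gives
\begin{equation}\label{quiet}
\|\lambda\|\le\tfrac12,\qquad s_p=-p,\qquad s_q=-q .
\end{equation}
Such a step changes every coordinate by at most $1$.

It also satisfies $\|s\|_\infty\ge\epsilon$. Otherwise $p_i,q_i<\epsilon$, and the entries of $\nabla_uf=s_y-s_u+\varrho_y-\varrho_u$ are at most $3\epsilon$ in absolute value. Then $|u_i|\le4\epsilon$, so $\chi=0$ and $s_t\ge\frac32\epsilon$, a contradiction.

Now condition on $\F_k$. We may assume that $x_{k-1}$ and $x_k$ are quiet. By \eqref{err} and \eqref{noise}, the two entries of $\tilde c_k$ are independent. Each is a constant plus a linear combination of independent uniform variables, with variance
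\[
\varsigma^2=\frac{\sigma^2}{972B_k}\sum_{j=1}^9\big|\exp(\mathrm i[x_k]_j)-(1-\alpha)\exp(\mathrm i[x_{k-1}]_j)\big|^2 .
\]
The $j$th modulus is at least $\max\{\alpha,|\sin[x_k-x_{k-1}]_j|\}$. We have shown that some coordinate moved by an amount in $[\ue\epsilon,1]$. Consequently $\varsigma^2=\Omega(\ue^4(\alpha^2+\epsilon^2)/B_k)$. By Lemma~\ref{lem:lc}, the density of $\tilde c_k$ is at most $\varsigma^{-2}$.

Suppose that $x_{k+1}$ is also quiet. Let $J_w$ consist of the rows of $\tilde\nabla c_k$ belonging to $w$, so that $\|J_w\|\le2\kappa$. Put $\bar s=(-\nabla_wf_k,-p_k,-q_k)$. By \eqref{quiet}, the equality constraint in \eqref{qp} becomes
\[
\vartheta\tilde c_k+\tilde\nabla c_k^\top\bar s=J_w^\top J_w\lambda_k,\qquad\|J_w^\top J_w\lambda_k\|\le2\kappa^2 .
\]
Thus $\tilde c_k$ lies in a disc of radius $2\kappa^2/\vartheta$ with an $\F_k$-measurable center. This has probability at most $4\pi\kappa^4/(\vartheta^2\varsigma^2)$. Substituting $\kappa=600\epsilon/\ue^2$ proves the lemma.
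\end{proof}

\begin{theorem}[{\bf Lower bound for all batch size rules}]\label{thm:lower}
There is an absolute constant $M\ge2$ with the following property. Let $\ue,\vartheta\in(0,1]$, $\alpha\in[0,1]$ and $0<\epsilon\le10^{-4}\ue^2$. There is a standard problem with $d=9$, $m=2$, a deterministic objective and affine $c$ on which every run of Algorithm~\ref{alg} that satisfies \eqref{run} and
\[
\sum_kB_k\le M^{-1}\vartheta^2\ue^{13}\big(\epsilon^{-4}+\alpha^2\epsilon^{-6}\big)
\]
generates an $\epsilon$-KKT point with probability at most $\frac14$. The batch sizes and stepsizes may be chosen adaptively, with full knowledge of the problem.
\end{theorem}

\begin{proof}
Since $B_k\ge1$, there are at most $\epsilon^{-6}$ iterations. Summing Lemma~\ref{lem:calm} shows that the expected number of calm indices is $O(M^{-1}\ue\epsilon^{-2})$. By Lemma~\ref{lem:gates} and Markov's inequality, the success probability is $O(M^{-1})$.
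\end{proof}

\begin{remark}\label{rem:rule}
The theorem covers \eqref{rule} for all fixed $\tau$ and $\rho_{-1}$. Take
\[
\ue=\tau\big/\big(L+(L+1)\max\{\rho_{-1},20L_0^2\}\big).
\]
The induction in Lemma~\ref{lem:bounded} bounds the quotient in iteration $k$ before it uses $\eta_k$, so it also proves $\eta_k\ge\ue$.

If sampled Jacobians meet \eqref{run} throughout with probability at least $1-\beta$, the success probability is at most $\frac14+\beta$. To see this, replace each inaccurate estimate by the exact Jacobian. For $\alpha=1$, the proof also works with the additive noise $W(0;\zeta)$, in which case every Jacobian sample is exact.
\end{remark}

Theorems~\ref{thm:upper} and \ref{thm:lower}, together with Remark~\ref{rem:rule}, give the exact order.

\begin{corollary}\label{cor:tight}
Fix $L\ge L_0$ and $\nu\le\frac14$. Fix $\vartheta$ and a stepsize rule as in Lemma~\ref{lem:tv}, and use exact derivatives. Let $N(\epsilon,\alpha)$ be the least budget of value samples with which some batch size rule generates an $\epsilon$-KKT point, with probability at least $\frac12$, on every problem satisfying Assumptions~\ref{a1}--\ref{a4}. Then, as $\epsilon\to0$ and uniformly in $\alpha\in[0,1]$,
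\[
N(\epsilon,\alpha)=\Theta(\epsilon^{-4}+\alpha^2\epsilon^{-6}).
\]
\end{corollary}

\subsection{Small stepsizes}

Small stepsizes suppress the shaking used above, so we now exploit the mean of the direction. Noise shifts the level at which a constraint function $h_i$ settles. The shift is appreciable when $\nabla h_i$ is small and almost absent when it is large. We vary this gradient periodically along a coordinate $t$, so that the shift pushes $t$ forward during one part of the period and barely pulls it back during the other. Two constraints in opposite phases give a permanent push.

Fix smooth $1$-periodic functions $b,\ell,\underline H,\overline H$ with the following properties. All intervals are understood modulo $1$.
\begin{itemize}
\item $b\in[0.1,100]$, with $b=0.1$ on $[-0.1,0.6]$ and $b=100$ on $[0.65,0.85]$.
\item $\ell\in[\frac12,\frac34]$, with $\ell'=\frac14$ on $[0,0.5]$, $\ell'\in[0,\frac14]$ on $[-0.05,0.55]$, $\ell'\in[-3,0]$ on $[0.7,0.8]$, and $\ell'=0$ elsewhere.
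\item $\underline H\in[-11,0.1]$, with $\underline H=0.1$ on $[-0.05,0.55]$ and $\underline H=-11$ outside $[-0.1,0.6]$.
\item $\overline H\in[0.002,11]$, with $\overline H=0.002$ on $[0.7,0.8]$ and $\overline H=11$ outside $[0.65,0.85]$.
\end{itemize}
Such an $\ell$ exists because its total rise is at most $0.15$. Fix also a smooth nondecreasing function $\phi$ that is the identity on $[-200,200]$ and whose derivative has compact support.

Let $\delta,\sigma\in(0,1)$ be sufficiently small absolute constants. The constants in $O(\cdot)$ below do not depend on them. Given $B$ and $\vartheta$, define $a>0$ by $a^2=\vartheta\sigma/\sqrt{3B}$. Take $R=1$ and $w=(t,y_1,y_2)$. For $i=1,2$, put
\[
\theta_i=\delta t/a+i/2,\qquad Y_i=y_i/a,\qquad H_i=b(\theta_i)\phi(Y_i),\qquad h_i=a^2H_i .
\]
We write $b_i,\ell_i,b_i',\ell_i'$ for values at $\theta_i$. The objective and the samples are
\begin{equation}\label{fB}
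F=f=\mathbf 1^\top(p+q)+\sum_{i=1}^2\big(\omega(y_i-1)-\ell_ih_i\big)+0.01a\delta t,\qquad C(x;\zeta)=c(x)+\sigma\zeta,
\end{equation}
with $\zeta$ uniform on $[-1,1]^2$. We start from the feasible point $t=0$, $Y_i=10$, $p_i=a^2$, $q_i=0$, at which $H_i=1$.

The functions $h_i$ and $\ell_ih_i$ are $O(a^2)$, their gradients are $O(a)$, and their Hessians are $O(1)$. Since $a^2\le\sigma$, the problem is standard for small $\sigma$. All derivative samples are exact. With mini-batches of size $B$, we have $\vartheta e_k=a^2Z_k$. Each entry $Z$ of $Z_k$ is symmetric, has variance $1$, and is sub-Gaussian with variance proxy $3$. Its density is at most $1$ by Lemma~\ref{lem:lc}.

Let $\mathcal U$ be the set of points satisfying
\begin{equation}\label{region}
\underline H(\theta_i)\le H_i\le\overline H(\theta_i),\qquad|c_i(x)|\le\delta a^2,\qquad i=1,2,
\end{equation}
and let $T$ be the first index with $x_T\notin\mathcal U$. On $\mathcal U$ we have $|Y_i|\le110$, so $\phi(Y_i)=Y_i$. One of the two phases lies in $[0,0.5]$, and for it $\ell_i'H_i\ge0.025$. For the other, $\ell_i'H_i\ge-0.006$. Therefore
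\begin{equation}\label{push}
P:=\ell_1'H_1+\ell_2'H_2-0.01\ge0.009\qquad\text{on }\mathcal U .
\end{equation}
On $\mathcal U$, the Lagrangian $\mathcal L=f+\lambda^\top c$ satisfies
\begin{equation}\label{lag}
\partial_{y_i}\mathcal L=ab_i(\lambda_i-\ell_i),\qquad\partial_t\mathcal L=-a\delta\Big(P-\sum_i(\lambda_i-\ell_i)b_i'Y_i\Big).
\end{equation}
We write $\clip$ for the projection onto $[-1,1]$ and $\Delta$ for the increment in one iteration.

\begin{lemma}\label{lem:path}
Let $\delta$, $\sigma$ and all stepsizes be below a suitable absolute constant. For $k<T$, with the iteration index suppressed in the first two lines,
\begin{gather}
\lambda_i=\clip\big(\ell_i+(H_i+Z_i)/b_i^2\big)+O(\delta+\sigma),\label{mult}\\
\Delta Y_i=-\eta_kb_i(\lambda_i-\ell_i),\qquad\Delta\theta_i=O(\eta_k\delta^2),\label{incr}\\
t_k\ge a\delta\Big(\frac1{200}\sum_{j<k}\eta_j-O(1)\Big)\ge-\frac12 .\label{climb}
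\end{gather}
\end{lemma}

\begin{proof}
We argue by induction, and also show that $p_i,q_i\le M_1\sigma\le\frac14$ for an absolute constant $M_1\ge1$. First solve \eqref{qp} without the bounds on $w$. Then $s_w=-\nabla_w\mathcal L$, and
\[
p_i+s_{p_i}=(p_i+\lambda_i-1)_+,\qquad q_i+s_{q_i}=(q_i-\lambda_i-1)_+ .
\]
Using $p_i-q_i=h_i-c_i(x)$ and \eqref{lag}, the $i$th linearized constraint becomes
\begin{equation}\label{scalar}
a^2b_i^2(\lambda_i-\ell_i)+(p_i+\lambda_i-1)_+-(q_i-\lambda_i-1)_+=a^2(H_i+Z_i+\varrho_i),
\end{equation}
where
\[
\varrho_i=-(1-\vartheta)c_i(x)/a^2+\delta b_i'Y_is_t/a=O(\delta+\delta^2\|\lambda\|).
\]
The right side of \eqref{scalar} is $O(\sigma+\sigma\|\lambda\|)$, since $a^2\le\sigma$ and $a^2|Z_i|\le\sigma$. If $|\lambda_i|\ge1$, the left side has absolute value at least $|\lambda_i|-1$. Hence $|\lambda_i|\le1+O(\sigma)$ and $\varrho_i=O(\delta)$. These estimates use only $p_i,q_i\le\frac14$. We may thus choose $M_1$ so that the right side of \eqref{scalar} is at most $M_1\sigma$ in absolute value. Also $s_w=O(a)$, so the omitted bounds hold and we have found the solution of \eqref{qp}.

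If both positive parts in \eqref{scalar} vanish, then $\lambda_i=\ell_i+(H_i+Z_i+\varrho_i)/b_i^2\in[-1,1]$, and \eqref{mult} follows. If the first is positive, then $\lambda_i>1-M_1\sigma\ge\ell_i$ and the second vanishes. In that case \eqref{scalar} gives
\[
p_i+s_{p_i}\le M_1\sigma,\qquad\ell_i+(H_i+Z_i+\varrho_i)/b_i^2\ge\lambda_i>1-M_1\sigma,
\]
and \eqref{mult} follows again. The remaining case is symmetric. Since $\eta_k\le1$, the bounds on $p$ and $q$ are preserved. Equation \eqref{incr} follows from \eqref{lag}.

For \eqref{climb}, consider $S=t/a-\delta\sum_ib_i'Y_i^2/(2b_i)$. By \eqref{lag} and \eqref{incr}, the first-order terms containing $\lambda_i-\ell_i$ cancel in $\Delta S$. Thus \eqref{push} gives
\[
\Delta S=\eta_k\delta\big(P+O(\eta_k+\delta^2)\big)\ge\eta_k\delta/200 .
\]
Since $S-t/a=O(\delta)$ on $\mathcal U$, this proves \eqref{climb} and closes the induction.
\end{proof}

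By Lemma~\ref{lem:path}, the mean velocity of $H_i$ is close to $-G(H_i,\theta_i)$, where
\[
G(H,\theta)=b^2\big(\E\clip(\ell+(H+Z)/b^2)-\ell\big),\qquad b=b(\theta),\ \ell=\ell(\theta).
\]
The next lemma shows that this velocity points inward near the barriers in \eqref{region}.

\begin{lemma}\label{lem:inward}
Let $g=5\cdot10^{-4}$. Then $G(H,\theta)\ge g$ if $H\ge\overline H(\theta)-10^{-3}$, and $G(H,\theta)\le-g$ if $H\le\underline H(\theta)+10^{-3}$.
\end{lemma}

\begin{proof}
Put $A^+=b^2(1-\ell)$ and $A^-=b^2(1+\ell)$, so that $\frac1{400}\le A^+\le A^-\le7A^+$. Then $G$ is the mean of the projection of $H+Z$ onto $[-A^-,A^+]$. In particular, it is nondecreasing in $H$. By the choice of the barriers, it suffices to check the following cases.

Let $H=10$ and $b$ be arbitrary. We have $\mathbb P(Z\ge-5)\ge0.96$, $\mathbb P(Z<-10)\le0.01$ and $\E(Z+10)_-\le0.1$. Hence
\[
G\ge0.96\min\{5,A^+\}-\min\{0.07A^+,0.1\}\ge\tfrac12\min\{5,A^+\}\ge g .
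\]
Exchanging the roles of $A^+$ and $A^-$ gives $G\le-g$ for $H=-10$.

Let $b=0.1$ and $H=\frac18$. The clipped quantity equals $-1$ when $Z\le-0.145$. This has probability at least $0.355$, so $G\le0.01(0.29-0.5)\le-g$.

Let $b=100$ and $H=10^{-3}$. Since $(z-A^+)_+\le z^2/(4A^+)$ and $A^+\ge2500$, we obtain $G\ge H-\E(H+Z)^2/(4A^+)\ge g$.
\end{proof}

\begin{theorem}[{\bf Uphill drift for small stepsizes}]\label{thm:engine}
There is an absolute constant $M$ with the following property. For every $\vartheta\in(0,1]$ and integer $B\ge1$, there is a standard problem with $d=7$, $m=2$, a deterministic objective and additive constraint noise for which the following holds. Run Algorithm~\ref{alg} with $\alpha=1$, $B_k\equiv B$, exact derivatives and predictable stepsizes $\eta_k\le\eta\le\vartheta/M$. For every $K\ge1$, with probability at least $1-MK\exp(-\vartheta^2/(M\eta))$, all $k\le K$ satisfy
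\[
\res(x_k)\ge\frac{\sqrt\vartheta}{MB^{1/4}}\qquad\text{and}\qquad f(x_k)-f(x_0)\ge\frac\vartheta{\sqrt B}\Big(\frac1M\sum_{j<k}\eta_j-M\Big).
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:drift} to the eight functions that describe \eqref{region}:
\[
\underline H(\theta_i)-H_i,\qquad H_i-\overline H(\theta_i),\qquad\pm c_i(x)/a^2-\delta .
\]
For $k<T$, Lemma~\ref{lem:path} gives
\[
\Delta H_i/\eta_k=-b_i^2(\lambda_i-\ell_i)+O(\delta^2+\eta).
\]
This is $O(1)$, and its conditional mean is $-G(H_i,\theta_i)+O(\delta+\sigma+\eta)$. The barriers move by $O(\eta_k\delta^2)$. We now fix $\delta$ and $\sigma$ small enough, and take $M$ large. By Lemma~\ref{lem:inward}, each of the first four functions has mean increment at most $-\eta_kg/2$ whenever its value is at least $-10^{-3}$.

For the other four, the equality constraint in \eqref{qp} and $s_w=O(a)$ give
\[
\Delta c_i(x)/a^2=-\eta_k\big(\vartheta c_i(x)/a^2+Z_i+O(\eta)\big).
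\]
Each of these functions therefore has mean increment at most $-\eta_k\vartheta\delta/4$ whenever its value is at least $-\delta/2$.

After division by $\eta_k$, all eight increments have bounded conditional mean. Each is bounded, or is the sum of $\pm Z_i$ and a bounded variable. By Hoeffding's lemma and the Cauchy--Schwarz inequality, it is conditionally sub-Gaussian about its mean, with variance proxy $O(1)$. The initial values are at most $-\min\{0.9,\delta\}$. Lemma~\ref{lem:drift}, with margin $\min\{g/2,\vartheta\delta/4\}$, gives
\[
\mathbb P(T\le K)\le MK\exp(-\vartheta^2/(M\eta)).
\]

Now let $k<T$, and suppose that $(\lambda,\mu)$ certifies $x_k$ as an $\epsilon$-KKT point. The entries of $w$ are at distance at least $\frac12$ from their bounds, so their multipliers are at most $2\epsilon$. Thus the derivatives in \eqref{lag} are at most $3\epsilon$ in absolute value. The first gives $a|\lambda_i-\ell_i|=O(\epsilon)$, and the second then gives $a\delta P=O(\epsilon)$. By \eqref{push}, $\res(x_k)=\Omega(a\delta)$.

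Finally, \eqref{fB} gives $f(x_k)-f(x_0)\ge0.01a\delta t_k-O(a^2)$. Both assertions follow from \eqref{climb} and the definition of $a$.
\end{proof}

\begin{corollary}\label{cor:const}
Fix $\vartheta\in(0,1]$. Consider Algorithm~\ref{alg} with $\alpha=1$, exact derivatives, a constant stepsize $\eta\in(0,1]$ and a constant batch size $B$, where $\eta$ and $B$ may depend arbitrarily on $\epsilon$. As $\epsilon\to0$, it needs $\Omega(\epsilon^{-6}/\log^{13}(1/\epsilon))$ value samples to generate an $\epsilon$-KKT point with probability at least $\frac12$ on every standard problem. The constant depends only on $\vartheta$.
\end{corollary}

\begin{proof}
Let $M$ be as in Theorem~\ref{thm:engine}. Put $\eta_*=\vartheta^2/(7M\log(1/\epsilon))$ and $B_*=\vartheta^2/(M\epsilon)^4$. If $\eta\ge\eta_*$, apply Theorem~\ref{thm:lower} with $\ue=\eta_*$. If $\eta<\eta_*$ and $B<B_*$, Theorem~\ref{thm:engine} shows that $\lceil\epsilon^{-6}\rceil$ iterations succeed with probability $O(\epsilon)$.

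If $B\ge B_*$, use \eqref{temp} with $w=t$, $R=1$, $h=0$, $x_0=0$ and $f=\mathbf 1^\top(p+q)-2\epsilon t+\omega(t-\epsilon^{-1})$. Every $\epsilon$-KKT point has $t>\epsilon^{-1}$, and $t$ grows by at most $2\epsilon$ per iteration. Hence at least $B_*/(2\epsilon^2)$ samples are needed.
\end{proof}

\section{Conclusion}\label{sec:con}

For fixed, sufficiently small parameters and exact derivatives, stochastic directional decomposition needs $\Theta(\epsilon^{-4}+\alpha^2\epsilon^{-6})$ constraint value samples under the strong MFCQ. The mini-batch exponent in \cite{SW} is therefore sharp, and the momentum exponent improves by exactly one. The lower bound allows every stepsize rule bounded away from zero. A different merit function, if used only to select such stepsizes, cannot recover the rates available for equality constraints.

Our lower bounds do not cover damping that vanishes with $\epsilon$, or small stepsizes combined with momentum or varying batch sizes. The hard problems also lack uniformly Lipschitz Hessians. We do not determine the complexity in these cases.

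\appendix
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}
\setcounter{lemma}{0}
\section{Auxiliary Lemmas}

A real random variable $U$ is sub-Gaussian with variance proxy $\varsigma^2$ if $\E e^{tU}\le e^{t^2\varsigma^2/2}$ for all $t\in\R$.

\begin{lemma}[Sums of squares]\label{lem:sg}
Let $U_1,\dots,U_n$ be sub-Gaussian with variance proxy $\varsigma^2$, not necessarily independent. With probability at least $1-\beta$, $\sum_jU_j^2\le4n\varsigma^2\log(2/\beta)$.
\end{lemma}

\begin{proof}
Integrating the defining inequality against a Gaussian density in $t$ gives $\E\exp(U_j^2/(4\varsigma^2))\le\sqrt2$. By convexity, the same bound holds with $U_j^2$ replaced by $\frac1n\sum_jU_j^2$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}[Density bound \cite{Hen}]\label{lem:lc}
A symmetric log-concave density on $\R$ with variance $\varsigma^2>0$ is bounded by $1/\varsigma$. This applies to every nonzero linear combination of independent variables uniform on $[-1,1]$, since convolution preserves log-concavity.
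\end{lemma}

The last lemma is a version of Hajek's drift bound \cite{Haj}.

\begin{lemma}[Drift bound]\label{lem:drift}
Let $0<b\le1\le M$, and let $T$ be a stopping time. Let $V_k$ and $\eta_k\in(0,\eta]$ be $\F_k$-measurable, with $V_0\le-b$. Put $U_k=(V_{k+1}-V_k)/\eta_k$. Suppose that, on $\{k<T\}$,
\[
\E_kU_k\le M,\qquad\E_ke^{t(U_k-\E_kU_k)}\le e^{Mt^2}\ \text{ for }t\ge0,\qquad\E_kU_k\le-b\ \text{ if }V_k\ge-b .
\]
Then $\mathbb P(T\le K,\ V_T>0)\le9K\exp(-b^2/(M\eta))$ for every $K\ge1$. We call $b$ the margin.
\end{lemma}

\begin{proof}
Set $t=b/(M\eta)$. On $\{k<T\}$,
\[
\E_ke^{tV_{k+1}}\le e^{tV_k}\exp\big(t\eta_k(\E_kU_k+b)\big).
\]
The right side is at most $e^{tV_k}$ if $V_k\ge-b$, and at most $e^{2-tb}$ otherwise. Hence $\E\exp(tV_{\min\{K,T\}})\le(1+e^2K)e^{-tb}$. Markov's inequality completes the proof.
\end{proof}

\end{document}
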